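# Exact generation of random $SU(N)$ variables with Boltzmann distribution in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact generator is constructed for the one-link Boltzmann distribution $\exp(\operatorname{Re}\operatorname{tr}A^*U)\,dU$ on $SU(N)$. For every complex matrix $A$, its expected cost is polynomial in $N$ and in the logarithm of the size of $A$. This gives a heat bath on the whole group at all couplings, including parameters at which repeated $SU(2)$ subgroup updates take exponentially long. The generator is a chain of rejection steps whose mean numbers of trials are bounded by an absolute constant. It rests on a deterministic polynomial-time evaluation of the $SU(N)$ one-link integral to any relative precision. It is also proved that the dependence on the coupling cannot be removed. Generators built from elementary functions can have bounded expected cost for $U(1)$ and $SU(2)$, but for $SU(N)$ with $N\ge3$ they cannot, even if they are only approximate.

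## 1. Introduction.

A heat-bath update in lattice gauge theory replaces one link variable by a fresh sample from its conditional distribution. The parameter of this distribution contains the coupling and the neighboring links. It changes at every update, and the distribution becomes singular at weak coupling. A useful generator must therefore be efficient over the whole parameter range.

Hattori and Nakajima [1] made this their criterion and met it for $U(1)$. Their rejection method uses only elementary functions, and its cost stays bounded down to zero temperature. The same can be achieved for $SU(2)$ [2, 3, 4].

No comparable method has been known for $N\ge3$. The $SU(3)$ heat bath of Pietarinen [5] is regarded as impractical [6], and simulations use the pseudo-heat bath of Cabibbo and Marinari [7], which updates $SU(2)$ subgroups in turn. A direct heat bath for general $N$ is called an outstanding problem in [8], and it is still described as unavailable in [9].

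Two questions arise. Is there an exact $SU(N)$ heat bath which is efficient for all $N$ and all couplings? Can its cost be bounded in the coupling, as it is for $U(1)$? We answer the first affirmatively, in the sense of polynomial time, and the second negatively for every $N\ge3$.

The difficulty in both is the condition $\det U=1$. It creates competing ground states. It makes the normalization constant an oscillating sum with exponentially severe cancellation. It also makes the ground state an algebraic function with a non-solvable Galois group.

Section 2 states the results. Section 3 introduces the approximate distributions, section 4 gives the algorithm, and section 5 bounds its cost. Related methods are discussed in section 6. The longer proofs are in the appendices.

## 2. Random $SU(N)$ variable and the cost of a generator.

Let $N\ge2$. We identify complex $N\times N$ matrices with $\mathbf R^d$, $d=2N^2$, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and norm $|X|$. A random $SU(N)$ variable with parameter $A$ is one with distribution
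$$\mu_A(dU)=\frac{e^{\langle A,U\rangle}}{Z(A)}\,dU,\qquad Z(A)=\int_{SU(N)}e^{\langle A,U\rangle}\,dU,\tag{1}$$
where $dU$ is the Haar probability measure. For the Wilson action, $A$ is $\beta/N$ times the sum of the staples. We call $Z(A)$ the one-link integral and put $L=\log(2+|A|)$. The letter $C$ denotes absolute constants.

A *program* is a finite list of instructions with finitely many real constants. In one step it may do one of the following:

- perform a bit operation;
- add, subtract, multiply, divide or compare two real numbers;
- evaluate $\exp$, $\log$, the square root or $\arctan$, or evaluate $\sin$ or $\cos$ on $[-\pi,\pi]$;
- draw an independent uniform number from $[0,1]$.

The *cost* is the number of steps. This is the usual idealized model of random variate generation [10], except that the integer part of an unbounded number is not available in one step, either directly or through a periodic function. The generators of [1, 2, 3] are programs in this sense.

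**Theorem 1.** *There is a program which, given $N$ and any complex $N\times N$ matrix $A$, returns a matrix with distribution exactly $\mu_A$, at expected cost at most $C(N+L)^C$.*

Its main ingredient is a result in the ordinary bit model.

**Theorem 2.** *There is a deterministic algorithm which, given $A$ with entries in $\mathbf Q+i\mathbf Q$ and an integer $p\ge1$, computes $\log Z(A)$ to within $2^{-p}$, in time polynomial in $p$ and the bit length of $A$.*

The next theorem shows that $L$ cannot be dropped from Theorem 1, even when the singular value decomposition of $A$ is given.

**Theorem 3.** *Fix $N\ge3$ and $\varepsilon>0$. No program has both an expected cost bounded over all diagonal $A$ and, for every such $A$, an output distribution within total variation distance $1-\varepsilon$ of $\mu_A$.*

Together with the known methods for $SU(2)$, this says that $SU(N)$ has a generator of bounded expected cost if and only if $N=2$. Repeating the pseudo-heat bath does not give Theorem 1, even approximately:

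**Proposition 4.** *For each $N\ge3$ there is $c>0$ with the following property. Let $A=ae^{i\pi/N}I$ with $a$ large. From a suitable initial distribution, any prescribed sequence of at most $e^{ca}$ heat-bath updates in the subgroups $SU(2)\oplus I$ and their conjugates ends at total variation distance at least $1/3$ from $\mu_A$.*

Theorem 2, Theorem 3 and Proposition 4 are proved in appendices B, C and D. We shall use two simple bounds:
$$|\log Z(A)-\log Z(A')|\le\sqrt N\,|A-A'|,\tag{2}$$
$$Z(A)\ge e^{\langle A,U_0\rangle-1}\bigl(1+2\sqrt N(1+|A|)\bigr)^{-d}\qquad(U_0\in SU(N)).\tag{3}$$
The first holds because $|U|=\sqrt N$. For the second, $SU(N)$ is covered by at most $(1+2\sqrt N/r)^d$ balls of radius $r$ centered on it, and all such balls have the same Haar measure. Integrate over the ball around $U_0$ with $r=1/(1+|A|)$.

## 3. Approximate distributions and the acceptance rate.

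We approach $\mu_A$ through its Gaussian smoothings. Let $\gamma_s$ be the centered Gaussian density on $\mathbf R^d$ with covariance $sI$, and put $p_s=\mu_A*\gamma_s$. Since $|U|^2=N$ is constant,
$$p_s(x)=(2\pi s)^{-d/2}\,e^{-(|x|^2+N)/2s}\,\frac{Z(A+x/s)}{Z(A)}.\tag{4}$$
Thus Theorem 2 evaluates all these densities.

Put $s_0=dN$ and $s_k=s_{k-1}/(1+d^{-2})$. Let $U$ have distribution $\mu_A$, let $B$ be an independent Brownian motion in $\mathbf R^d$, and put $X_k=U+B(s_k)$. Then $(X_k)$ is a Markov chain, and $X_k$ has density $p_{s_k}$. Given $X_{k-1}=x$, the density of $X_k$ is
$$y\mapsto\frac{p_{s_k}(y)\,\gamma_{s_k/d^2}(x-y)}{p_{s_{k-1}}(x)}.\tag{5}$$
Given $X_0,\dots,X_k$, the distribution of $U$ is $\mu_{A+X_k/s_k}$. We shall generate the chain until this last distribution is nearly Gaussian.

To generate (5) by rejection, we need a bound on $p_{s_k}(y)$ which is valid for all $y$ and uses only one evaluation of $Z$. Write $s^+=(1+1/d)s$. The Cauchy–Schwarz inequality gives
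$$\frac{|x-u|^2}{s^+}\le\frac{|y-u|^2}{s}+\frac{d\,|x-y|^2}{s}.$$
Since $(1+1/d)^{d/2}\le\sqrt e$, it follows that
$$\gamma_s(y-u)\le\sqrt e\;e^{d|x-y|^2/2s}\,\gamma_{s^+}(x-u).\tag{6}$$
Averaging over $u$ with respect to $\mu_A$, we obtain
$$r_k(x,y):=\frac{p_{s_k}(y)}{\sqrt e\;e^{d|x-y|^2/2s_k}\,p_{s_k^+}(x)}\le1.\tag{7}$$
If instead we take $s=s_0$ and $x=y+u$ in (6) before averaging, we obtain
$$r_0(y):=\frac{p_{s_0}(y)}{e\,\gamma_{s_0^+}(y)}\le1.\tag{8}$$

**Lemma 5.** *Put $v_k=s_k/(d^2-d)$. Given $x$, draw $y$ with density $\gamma_{v_k}(y-x)$ and accept it with probability $r_k(x,y)$. An accepted $y$ has density (5), and the acceptance rate is*
$$R_k(x)=\frac{p_{s_{k-1}}(x)}{\kappa\,p_{s_k^+}(x)},\qquad\kappa=\sqrt e\,(1-1/d)^{-d/2}<3.\tag{9}$$

**Proof.** We have
$$\gamma_{v_k}(y-x)\,e^{-d|x-y|^2/2s_k}=(1-1/d)^{d/2}\gamma_{s_k/d^2}(x-y).$$
Hence $\gamma_{v_k}(y-x)\,r_k(x,y)$ is $R_k(x)$ times (5). The bound on $\kappa$ follows from $d\ge8$. ∎

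The rate $R_k(x)$ may be small for some $x$. But $X_{k-1}$ has density $p_{s_{k-1}}$, so the mean number of trials is
$$\int\frac{p_{s_{k-1}}(x)}{R_k(x)}\,dx=\kappa<3.$$
This holds for all $N$, $A$ and $k$, however many peaks $\mu_A$ has.

## 4. Proposed algorithm.

Put $s_*=(C_0N(2+|A|))^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. For an invertible matrix $Y$, define $V(Y)\in SU(N)$ by Gram–Schmidt orthonormalization of the columns, followed by division of the last column by the determinant. The following lemma is proved in appendix A.

**Lemma 6.** *(i) If $Y$ is at distance $\delta\le1/10$ from $SU(N)$, then $|Y-V(Y)|\le7\sqrt N\,\delta$.*

*(ii) If $s\le s_*$ and $|Y-V(Y)|\le s^{2/5}/10$, then $\mu_{Y/s}$ can be generated by a rejection method with acceptance rate at least $1/10$ and cost at most $CN^C$ per trial.*

The algorithm is as follows. Gaussian variables are produced by the Box–Muller method.

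1. Draw $y$ from $\gamma_{s_0^+}$ and accept it with probability $r_0(y)$. Repeat until acceptance, and call the result $X_0$. Put $k=1$.
2. Generate $X_k$ from $X_{k-1}$ by the rejection method of Lemma 5.
3. Put $Y=X_k+s_kA$. If $s_k\le s_*$, $Y$ is invertible and $|Y-V(Y)|\le s_k^{2/5}/10$, go to step 4. Otherwise increase $k$ by one and go to step 2.
4. Generate $\mu_{Y/s_k}$ by Lemma 6(ii) and return the result.

Each acceptance test in steps 1 and 2 asks whether $\log\omega\le\log r$, where $\omega$ is uniform. By (4), $\log r$ is an elementary expression plus a difference of two values of $\log Z$. For $p=1,2,\dots$ we round the two matrix arguments to dyadic rationals, using comparisons. By (2) and Theorem 2 we then obtain $\log r$ to within $2^{-p}$. We stop as soon as the inequality is decided, so no approximation error enters the output.

Steps 1 and 2 generate the chain of section 3, and step 3 defines a stopping time for it. Step 4 draws from the conditional distribution of $U$ at that time. The stopping time is almost surely finite by the next section. The output therefore has distribution $\mu_A$.

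## 5. Efficiency.

We complete the proof of Theorem 1 by bounding the expected cost.

The density of $\log\omega$ is at most one. An acceptance test is therefore undecided at precision $p$ with probability at most $C2^{-p}$. Since $\log(1/s_k)\le k$, Theorem 2 shows that a trial at level $k$ with given $x,y$ has expected cost at most
$$c_k(x,y)=C\bigl(N+L+k+\log(2+|x|+|y|)\bigr)^C.$$
Step 1 takes $e$ trials on average, by (8), so its expected cost is at most $C(N+L)^C$. The same bound holds for step 4.

Suppose level $k\ge1$ is reached only if $X_{k-1}$ lies in a set $G_k$. By Wald's identity and (9), its expected cost is at most
$$\kappa\int_{G_k}\!\int p_{s_k^+}(x)\,\gamma_{v_k}(y-x)\,c_k(x,y)\,dy\,dx\;\le\;C(N+L+k)^C\Bigl(\int_{G_k}p_{s_k^+}\Bigr)^{1/2}.\tag{10}$$
The inequality is Cauchy–Schwarz, together with the Gaussian tails of $x$ and $y$.

Let $k_*$ be the first level with $s_k\le s_*$. Then $k_*\le CN^4(L+\log N)$. For $k\le k_*$ we take $G_k=\mathbf R^d$.

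For $k>k_*$ we take $G_k$ to be the set of $x$ which fail the test of step 3 at level $k-1$. Under $p_{s_k^+}$ we have $x=U+B(s_k^+)$. Thus $x+s_{k-1}A$ lies within $|B(s_k^+)|+s_{k-1}|A|$ of $SU(N)$. By Lemma 6(i) and the choice of $s_*$, failure requires
$$|B(s_k^+)|\ge\frac{s_{k-1}^{2/5}}{140\sqrt N}.$$
By Markov's inequality this has probability at most $CN^3s_k^{1/5}$. The same estimate holds under $p_{s_{k-1}}$, so the algorithm stops almost surely.

Finally $s_k\le dNe^{-k/2d^2}$, so the sum of (10) over all $k$ is at most $C(N+L)^C$. This proves Theorem 1. ∎

## 6. Concluding remarks.

The $SU(N)$ heat bath can be performed exactly in time polynomial in $N$ and $\log(2+\beta)$. For $N\ge3$ its cost must be unbounded as $\beta\to\infty$.

These are complexity statements. The exponent in Theorem 2 is large, the method has not been implemented, and we do not claim that it competes with subgroup updates at the couplings in common use. Theorem 3 gives no rate of growth, and the optimal dependence on the coupling remains open.

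We now compare with earlier work. The heat bath of [5] concerns $N=3$ only. The scheme of [8] is an indirect one for the Manton action and does not draw from (1). Overrelaxation on the whole group [6] preserves (1) but does not give independent samples. The ground state that it needs is approximated there by linearization, and appendix C shows that no elementary formula for it exists.

For the real analogue of (1), Hoff [11] gave a rejection method on Stiefel manifolds, and Power [4] proved uniform efficiency on spheres. Leake, McSwiggen and Vishnoi [12] gave approximate polynomial-time samplers for linear weights on unitary conjugation orbits. None of these has the determinant phase which produces the competing ground states here.

Formulas for the one-link integral go back to [13]; see also [14, 15, 16]. The same integral is the finite-volume QCD partition function at fixed vacuum angle, and its sum over topological sectors is studied in [17]. Theorem 2 adds an evaluation which remains polynomial despite the dimension and the cancellation.

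The chain of section 3 is a discrete form of Eldan's stochastic localization [18]. Rejection methods for its steps are studied in [19, 20]. The bound (7) is the Li–Yau Harnack inequality [21] for the Euclidean heat equation. Deciding an acceptance test by successive approximations is the series method of [10]. Galois theory was used against closed-form solutions of optimization problems by Bajaj [22].

## Appendix A

In this appendix we prove Lemma 6.

**Part (i).** Write $Y=U(I+F)$ with $U\in SU(N)$ and $|F|=\delta$. Gram–Schmidt gives $I+F=Q(I+T)$, where $Q$ is unitary and $T$ is upper triangular with real diagonal. Then
$$T+T^*+T^*T=F+F^*+F^*F,\qquad|T+T^*|\ge\sqrt2\,|T|.$$
Continuity along the segment from $I$ to $I+F$ gives $|T|\le3\delta$. Hence $|Q-I|\le4\delta$ and $|\det Q-1|\le4\sqrt N\delta$. So $|Y-V(Y)|\le|T|+|\det Q-1|\le7\sqrt N\delta$.

**Part (ii).** Put $V=V(Y)$, $H=V^*Y-I$, $\varrho=s^{2/5}$ and $n=N^2$, so that $|H|\le\varrho/10$. A subscript $0$ denotes orthogonal projection onto the traceless skew-Hermitian matrices.

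Write $W\in U(N)$ as $e^{i\alpha}U'$ with $U'\in SU(N)$ and $-\pi<N\alpha\le\pi$. Under Haar measure, $U'$ is Haar distributed and independent of $\alpha$. It therefore suffices to generate $W$ with density proportional to
$$f(W)=\exp\Bigl(-\frac{|U'-I-H|^2+N\alpha^2-|H-H_0|^2}{2s}\Bigr)$$
and to return $VU'$.

Use the Cayley coordinates $W=(I+K/2)(I-K/2)^{-1}$, with $K$ skew-Hermitian. The Haar probability measure is $J(K)\,dK/\Omega$, where
$$J(K)=\det(I+K^*K/4)^{-N},\qquad\Omega=\frac{(2\pi)^{N(N+1)/2}}{1!\,2!\cdots(N-1)!}.$$
Here $\Omega$ is the volume of $U(N)$.

Let $g$ be the Gaussian density on skew-Hermitian matrices with mean $H_0$ and covariance $sI$. With probability $1/2$ propose a Haar matrix, obtained by Gram–Schmidt from a Gaussian matrix. Otherwise draw $K$ from $g$. Relative to Haar measure, the proposal has density $\tilde f=\frac12+\frac12\Omega g/J$. We claim that
$$f\le M\tilde f,\qquad M=4(2\pi s)^{n/2}/\Omega.$$

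Suppose first that $|K|\le\varrho$. Then $U'=I+K_0+O(\varrho^2)$ and $i\alpha I=K-K_0+O(\varrho^2)$, with absolute constants. By orthogonality,
$$\log f=-\frac{|K-H_0|^2}{2s}+O(\varrho^3/s).$$
The error is $O(s^{1/5})$, hence at most $1/2$ in modulus. Also $0.9\le J\le1$. The claim follows in this case because $2\sqrt e<4$.

Suppose next that $|K|>\varrho$. Then $|W-I|^2\ge|K|^2/(1+|K|^2/4)\ge(0.89\varrho)^2$. Therefore
$$|U'-I-H|+\sqrt N|\alpha|\ge|W-I|-|H|\ge0.79\varrho.$$
This gives $f\le\exp(-0.15\,s^{-1/5})$, which is at most $M/2$ for $s\le s_*$. The claim is proved.

Accept $W$ with probability $f/(M\tilde f)$. Since $ns/\varrho^2$ is small, the set $|K|\le\varrho$ has $g$-probability at least $0.9$. The acceptance rate is therefore at least $e^{-1/2}(0.9)^2/4>1/10$. A trial uses only linear algebra and the permitted functions. ∎

## Appendix B

In this appendix we prove Theorem 2. We use the standard facts that elementary functions, real roots of rational polynomials, and determinants of matrices of univariate rational polynomials can be computed to any precision in polynomial time (for the last two, see [23]).

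### Reduction to an integral over a torus.

Let $a_1\le\dots\le a_N$ be the singular values of $A$, put $a=\operatorname{diag}(a_j)$, and let $\phi=-\arg\det A$ (arbitrary if $\det A=0$). Then $Z(A)$ is the average of $e^{\operatorname{Re}\operatorname{tr}aU}$ over the unitary matrices with $\det U=e^{i\phi}$.

Changing the parameters changes $\log Z$ by at most $\sum_j|a_j-a_j'|+a_1|\phi-\phi'|$. For the second term, multiply the first column of $U$ by a phase. We may thus assume that $\phi$ and $0<a_1<\dots<a_N$ are rational, with bit length polynomial in $p$ and the input length.

For integers $\nu$ we have [15, eq. (18)]
$$\int_{U(N)}(\det U)^\nu e^{\operatorname{Re}\operatorname{tr}aU}\,dU=\frac{b_N\det[a_j^kI_{\nu+k}(a_j)]}{\prod_{i<j}(a_j^2-a_i^2)},\qquad b_N=2^{N(N-1)/2}\prod_{k<N}k!,\tag{11}$$
where $1\le j\le N$, $0\le k\le N-1$, and $I_n$ is the modified Bessel function. The formula is given there for $\nu\ge0$, but both sides are even in $\nu$. Indeed, by the Bessel recurrence the determinant equals $\det[(a_j\partial_{a_j})^kI_\nu(a_j)]$.

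Let $T=\{\theta\in(\mathbf R/2\pi\mathbf Z)^N:\sum\theta_j=\phi\}$, with its invariant probability measure. Put $w_j=a_j/a_N$ and
$$E(\theta)=\sum_ja_j\cos\theta_j,\qquad S=\max_TE,\qquad D(\theta)=\det[w_j^ke^{ik\theta_j}],\qquad F=\int_TD\,e^E.$$
As a function of $\phi$, $F$ has the Fourier series
$$F=\sum_\nu e^{-i\nu\phi}\det[w_j^kI_{\nu+k}(a_j)].\tag{12}$$
Comparing Fourier coefficients with (11), we find
$$Z(A)=\frac{b_N\,a_N^{N(N-1)/2}}{\prod_{i<j}(a_j^2-a_i^2)}\,F.$$
By (3), $F\ge2^{-m_0}e^S$, where $m_0$ is polynomial in $p$ and the input length. Theorem 2 therefore follows from the next proposition, with $m\ge m_0+p+4$.

**Proposition 7.** *Let $m\ge N^2$ bound the bit lengths of $\phi$ and the $a_j$. In time polynomial in $m$ one can compute $\sigma\in\mathbf Q$ and $f\in\mathbf Q+i\mathbf Q$ with $|F-e^\sigma f|\le2^{-m}e^S$.*

We may assume that $m$ exceeds any given absolute constant. Note that $|D|\le N!\le2^m$. We call a quantity *moderate* if it is at most $2^{Cm^C}$.

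### One-dimensional integrals.

**Lemma 8.** *Let $J$ be an interval of length at most $8$, with rational endpoints of bit length at most $m$. Let $h,q$ be holomorphic and bounded by $2^m$ within distance $2|J|$ of $J$, with $h$ real on $J$. Suppose their values at rational points of $J$ can be computed in time polynomial in $m$, the precision and the bit length of the point. Put $h_*=\max_Jh$. Then in time polynomial in $m$ one can compute $\sigma,f$ with $|\sigma-h_*|\le1$ and*
$$\Bigl|\int_Je^hq-e^\sigma f\Bigr|\le2^{-m}e^{h_*}.$$

**Proof.** By Cauchy's estimate, interpolation at $n$ equally spaced points of $J$ has error at most $2^{m-n}$ on $J$. It amplifies errors in the data by at most $2^n$. We thus obtain rational polynomials $P,Q$ of degree $O(m)$ within $2^{-4m}$ of $h,q$, with $P$ real.

Compute $\sigma$ within $1/2$ of $\max_JP$. The part of $J$ where $P<\sigma-3m$ contributes at most $C2^me^{-3m}e^{h_*}$. The rest consists of $O(m)$ intervals, whose endpoints we approximate from inside to within $2^{-4m}$. On these intervals $|P-\sigma|\le3m$. Replace $e^{P-\sigma}$ by a Taylor polynomial of degree $Cm$ in $P-\sigma$, and integrate the resulting polynomial exactly. ∎

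In particular, for $x\ge0$ the number
$$e^{-x}I_n(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{x(\cos\theta-1)}\cos n\theta\,d\theta\tag{13}$$
can be computed in time polynomial in $|n|$, $\log(2+x)$ and the precision. If $N=2$, then $F$ itself is covered by Lemma 8. Assume from now on that $N\ge3$.

### Proof of Proposition 7.

Let $C_1$ be a large absolute constant, and suppose first that $a_1\le C_1m^3$. We have $S\ge\sum a_j-2a_1$, since $\theta_1$ alone can satisfy the constraint.

Factor $e^{a_j}$ out of row $j$ in (12). All entries are then at most one. Those of the first row are at most $(a_1/2)^n/n!$ with $n=|\nu+k|$. It suffices to keep the terms with $|\nu|\le C(a_1+m)$ and to compute their entries to $C(a_1+m)$ bits by (13). This takes polynomial time.

Now suppose that $a_1>C_1m^3$. The points of $T$ with $E<S-3m$ contribute at most $2^me^{-3m}e^S$ to $F$. We call the other points *relevant*, and represent angles in $[-\pi,\pi]$.

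**Step 1.** *At a relevant point, $|\theta_j|\le1.1$ for all $j\ge3$.*

Let $0\le\kappa_1,\kappa_2\le1$. Consider the maximum of
$$\kappa_1\cos\vartheta_1+\kappa_2\cos\vartheta_2+\cos\vartheta_3$$
subject to $\sum\vartheta_i=\tau$ modulo $2\pi$, where $|\tau|\le\pi$. We claim that every maximizer has $|\vartheta_3|\le\pi/3$.

If $\kappa_1\kappa_2=0$, then $\vartheta_3=0$. Otherwise
$$\sum|\vartheta_i|\le\pi,\tag{14}$$
because if not, the angles $\tau|\vartheta_i|/\sum_l|\vartheta_l|$ would give a larger value. The Lagrange condition is $\kappa_1\sin\vartheta_1=\kappa_2\sin\vartheta_2=\sin\vartheta_3$. If $\pi/3<|\vartheta_3|\le2\pi/3$, it forces $|\vartheta_1|,|\vartheta_2|\ge\pi/3$, contrary to (14). If $|\vartheta_3|>2\pi/3$, the value is below $\kappa_1+\kappa_2+1-3/2$, whereas the point $(\tau/3,\tau/3,\tau/3)$ attains at least this much. The claim follows.

By compactness there is an absolute $c_0>0$ such that every triple with $|\vartheta_3|\ge1.1$ falls short of the maximum by at least $c_0$. Apply this to $(\theta_1,\theta_2,\theta_j)$ with $\kappa_i=a_i/a_j$. If $|\theta_j|>1.1$, then $S-E\ge c_0a_j>3m$.

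**Step 2.** *We choose coordinates adapted to the relevant points.*

For $j\ge3$ put
$$t_j(x)=\arcsin(xa_3/a_j),\qquad\chi(x)=\sum_{j\ge3}t_j(x).$$
For complex $|x|\le0.94$ these functions are holomorphic, with $|t_j'|\le3a_3/a_j$ and $|\chi'|\le3N$. For real $x$ we also have $\chi'\ge1$.

Take a relevant point and $j\ge4$, and put $\zeta=a_3e^{-i\theta_3}+a_je^{i\theta_j}$. Changing $\theta_3,\theta_j$ with their sum fixed rotates $\zeta$. Hence $|\zeta|-\operatorname{Re}\zeta\le3m$, and so $(\operatorname{Im}\zeta)^2\le6m|\zeta|\le12ma_j$. Put $x_1=\sin\theta_3$. By Step 1, $|x_1|<0.892$ and
$$|\theta_j-t_j(x_1)|\le6\sqrt{3m/a_j}\qquad(j\ge3).$$
Since $\chi'\ge1$, there is $x\in[-0.9,0.9]$ with
$$\chi(x)=\sum_{j\ge3}\theta_j,\qquad|x-x_1|\le6N\sqrt{3m/a_3}.$$
The differences $\xi_j=\theta_j-t_j(x)$ then satisfy
$$\sum_{j\ge3}\xi_j=0,\qquad|\xi_j|\le24N\sqrt{3m/a_j}.$$

For $j\ge4$ choose a rational $\ell_j$ between $24N\sqrt{3m/a_j}$ and $25N\sqrt{3m/a_j}$. Put $\ell_3=\sum_{j\ge4}\ell_j$ and $\mathcal B=\prod_{j\ge4}[-\ell_j,\ell_j]$. (For $N=3$, $\mathcal B$ is a point and $\xi_3=0$.) For all $j\ge3$ we have $\ell_j\le1$ and $a_j\ell_j^2\le Cm^3$.

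We use as coordinates $\theta_1$, $x\in[-0.9,0.9]$ and $(\xi_4,\dots,\xi_N)\in\mathcal B$. The remaining variables are
$$\xi_3=-\sum_{j\ge4}\xi_j,\qquad\theta_2=\psi-\theta_1,\qquad\psi=\phi-\chi(x).$$
These coordinates are one-to-one, have Jacobian $\chi'(x)$, and cover all relevant points.

**Step 3.** *We reduce $F$ to an integral over $x$.*

Put
$$u_j(x,\xi)=a_j[\cos(t_j+\xi)-\cos t_j+\xi\sin t_j].$$
Since $a_j\sin t_j=a_3x$ and $\sum\xi_j=0$, the linear terms cancel in the sum, and
$$\sum_{j\ge3}a_j\cos\theta_j=\sum_{j\ge3}a_j\cos t_j+\sum_{j\ge3}u_j(x,\xi_j).$$
For complex $|x|\le0.94$ and $|\xi|\le2\ell_j$ we have $|u_j|\le Cm^3$. Hence
$$f_{jn}(x,\xi)=w_j^n\,e^{in(t_j+\xi)}e^{u_j(x,\xi)}\qquad(0\le n<N)$$
is holomorphic and moderate there.

Put $\zeta_\pm=a_1+a_2e^{\pm i\psi}$ and $\rho=\sqrt{\zeta_+\zeta_-}$. Then
$$\frac1{2\pi}\int e^{ik\theta_1+il\theta_2}e^{a_1\cos\theta_1+a_2\cos\theta_2}\,d\theta_1=e^{il\psi}(\zeta_+/\rho)^{k-l}I_{k-l}(\rho).$$
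Expand $D$ along its first two rows. Up to the contribution of irrelevant points,
$$F=(2\pi)^{2-N}\int_{-0.9}^{0.9}e^{h(x)}q(x)\,dx,\tag{15}$$
where
$$h=\rho+\sum_{j\ge3}a_j\cos t_j,$$
$$q=\chi'\sum_{k\ne l}\pm\,w_1^kw_2^l\,e^{il\psi}(\zeta_+/\rho)^{k-l}\,e^{-\rho}I_{k-l}(\rho)\,G_{kl},$$
$$G_{kl}(x)=\int_{\mathcal B}\det[f_{jn}(x,\xi_j)]_{j\ge3,\ n\ne k,l}\;d\xi_4\cdots d\xi_N.$$
The signs are those of the Laplace expansion. For real $x$, $h(x)$ is a value of $E$ on $T$, so $h(x)\le S$. Each $G_{kl}$ is holomorphic and moderate for $|x|\le0.94$.

**Step 4.** *For rational $x$, $G_{kl}(x)$ can be computed in polynomial time.*

The function $f_{jn}(x,\cdot)$ is moderate on $|\xi|\le2\ell_j$. On $|\xi|\le\ell_j$ we may therefore replace it by a rounded Taylor polynomial $P_{jn}$, of degree polynomial in $m$ and the precision.

Expand the determinant along the row $j=3$, and substitute $\xi_3=-\sum_{j\ge4}\xi_j$. This leaves polynomially many integrals of the form
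$$\int_{\mathcal B}\Bigl(\sum_{j\ge4}\xi_j\Bigr)^{\nu}\det[P_{jn}(\xi_j)]\,d\xi=\nu!\,[z^\nu]\det\Bigl[\int_{-\ell_j}^{\ell_j}e^{z\xi}P_{jn}(\xi)\,d\xi\Bigr],$$
where $j\ge4$ and $[z^\nu]$ extracts a coefficient. The identity is multilinearity in the rows. Truncating the entries at degree $\nu$ in $z$ gives a determinant of univariate rational polynomials, which we compute exactly.

With (13), it follows that $h(x)$ and $q(x)$ can be computed in polynomial time wherever $1/\rho$ is moderate.

**Step 5.** *We evaluate (15).*

The only obstacle to Lemma 8 is the branch points of $\rho$, where
$$\rho^2=(a_2-a_1)^2+4a_1a_2\cos^2(\psi/2).$$
For real $x_0\in[-0.9,0.9]$ put $b(x_0)=|\cos(\psi(x_0)/2)|$, and suppose that $b=b(x_0)>0$. On the complex disc $|x-x_0|\le b/(100N)$, the function $\cos(\psi/2)$ changes by at most $b/10$. Hence $\operatorname{Re}\rho^2\ge2a_1a_2b^2$ there.

On this disc $\rho$ is therefore holomorphic, with $\operatorname{Re}\rho>0$ and $|\rho|\ge b$. By (13), $|e^{-\rho}I_n(\rho)|\le1$. Also $\rho/\zeta_+=\zeta_-/\rho$. So $h$ and $q$ are holomorphic on the disc, and moderate if $1/b$ is moderate.

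Bisect $[-0.9,0.9]$ repeatedly. For an interval $J$ with midpoint $x_0$, use an approximate comparison which keeps $J$ if $b(x_0)\ge600N|J|$ and bisects it again if $b(x_0)<300N|J|$. Either choice is allowed in between. Discard the intervals that remain after $4m$ generations.

We have $|\psi'|\ge1$, and the range of $\psi$ has length $O(N)$. Thus $\{b\le\delta\}$ consists of $O(N)$ intervals of length $O(\delta)$. Each generation therefore contains $O(N^2)$ intervals.

The discarded intervals correspond to a subset of $T$ of measure $O(N^32^{-4m})$, because $\sum_{j\ge3}\theta_j$ is uniform modulo $2\pi$. They contribute at most $CN^32^{-3m}e^S$ to $F$.

On each of the $O(N^2m)$ intervals that are kept, Lemma 8 applies with $m$ replaced by a polynomial in $m$. Since $h\le S$, the total error can be made at most $2^{-2m}e^S$. Add the results after factoring out the largest $e^\sigma$, which is at most $e^{S+1}$. This proves Proposition 7, and with it Theorem 2. ∎

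## Appendix C

In this appendix we prove Theorem 3. We show that a program of bounded cost would give an elementary formula for a ground state, and that there is no such formula.

For $x$ in a small interval around $6$, let $a_1(x)<a_2(x)<a_3(x)$ be the positive square roots of the three roots of $z^3-xz^2+11z-6$. At $x=6$ these roots are $1,2,3$. Put $a=\operatorname{diag}(a_1,a_2,a_3)$ and
$$A(x,t)=t\,\operatorname{diag}(e^{-i\pi/4}a_1,\,a_2,\,a_3,\,t,\dots,t).$$
Let $\mathcal M(x)$ be the set of $U\in SU(N)$ such that $\operatorname{diag}(e^{i\pi/4},1,\dots,1)\,U=W\oplus I$, where $W$ maximizes $\operatorname{Re}\operatorname{tr}aW$ among the matrices in $U(3)$ with determinant $e^{i\pi/4}$.

As $t\to\infty$, $\mu_{A(x,t)}$ concentrates on $\mathcal M(x)$. Indeed, by (3), $\langle A,U\rangle$ is within $\sqrt t$ of its maximum with probability tending to one. At any limit point of such matrices, the terms of order $t^2$ force $U_{jj}=1$ for $j>3$. The terms of order $t$ then force $W$ to be a maximizer.

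**Step 1.** *The ground state solves an equation of degree six.*

At a maximizer, the Lagrange condition reads $aW=H+i\lambda I$, with $H$ Hermitian and $\lambda$ real. Then $a^2=H^2+\lambda^2I$. So $H$ commutes with $a^2$, and is diagonal.

Let $e_1,e_2,e_3$ be the elementary symmetric functions of the entries $y_j$ of $H$, and put $\eta=e_2-\lambda^2$. Taking determinants gives $\prod(y_j+i\lambda)=\sqrt3+i\sqrt3$, that is,
$$e_3-\lambda^2e_1=\sqrt3,\qquad\lambda\eta=\sqrt3.$$
Since $a_j^2=y_j^2+\lambda^2$, we also have
$$x=\sum a_j^2=e_1^2-2\eta+\lambda^2,\qquad11=\sum_{i<j}a_i^2a_j^2=\eta^2-2\lambda^2\eta-2\sqrt3\,e_1.$$
Eliminating $e_1$ and $\lambda$, we obtain
$$12x=\Phi(\eta):=\eta^4-22\eta^2-36\eta+121+\frac{132}{\eta}+\frac{72}{\eta^2}.\tag{16}$$
Thus every $U\in\mathcal M(x)$ gives a root $\eta=\sqrt3/(a_2\operatorname{Im}U_{22})$ of (16).

**Step 2.** *The Galois group $G$ of (16) over $\mathbf C(x)$ is primitive and not solvable.*

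Suppose $\Phi=\Phi_1\circ\Phi_2$ with rational functions of degree at least two. The poles of $\Phi$ are $\infty$ and $0$, of orders four and two, so $\Phi_1$ has at most two poles.

If $\Phi_1$ has two poles, we may normalize $\Phi_2$ to be $\eta^2$. But $\Phi$ is not even.

If $\Phi_1$ has one pole, we may take it to be a polynomial. Its degree divides both pole orders, so it is quadratic. Completing the square gives
$$\Phi=(\eta^2+\alpha_1\eta+\alpha_0+\alpha_{-1}/\eta)^2+\text{const}.$$
The coefficients of $\eta^3$ and $\eta$ give $\alpha_1=0$ and $\alpha_{-1}=-18$. The coefficient of $\eta^{-2}$ would then be $324$ rather than $72$.

So $\Phi$ is indecomposable, and by Lüroth's theorem $G$ is primitive of degree six. A solvable primitive group has prime power degree, so $G$ is not solvable.

**Step 3.** *No root of (16) is an elementary function on any interval.*

By a *term* we mean an expression built from $a_1(x),a_2(x),a_3(x)$ and real constants by arithmetic, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$. A term is analytic on the open set where it is defined.

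By Cardano's formula and Euler's formula, a term lies locally in a tower $\mathbf C(x)=K_0\subset\dots\subset K_n$ of fields of meromorphic functions. Each field is closed under differentiation, and $K_{i+1}=K_i(y)$ with $y'\in K_i$ or $y'/y\in K_i$.

If such a $y$ is algebraic over $K_i$, differentiating its minimal polynomial shows that $y\in K_i$ in the first case, and that a power of $y$ lies in $K_i$ in the second. Each extension is therefore purely transcendental or cyclic. At each stage the Galois group of (16) is replaced by a normal subgroup with cyclic quotient.

Over $K_n$, the group still contains the last member of the derived series of $G$. That member is a nontrivial normal subgroup of a primitive group, so it is transitive. Hence (16) has no root in $K_n$.

**Step 4.** *Limits of elementary expressions are elementary.*

We use two results of van den Dries, Macintyre and Marker.

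- The real field with $\exp$ and the restricted analytic functions, $\mathbf R_{\rm an,exp}$, is o-minimal [24]. In particular, a definable condition on $t$ has a constant truth value for large $t$, and a bounded definable function has a limit.
- The germs at $t=+\infty$ of definable functions embed in the ordered field of logarithmic-exponential series. The embedding preserves $t$, the real constants, $\exp$, $\log$ and the restricted analytic functions [25].

Let $\mathbf E\subset\mathbf R$ be a field closed under $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$. Let $g(t)$ be built from $t$ and constants in $\mathbf E$ by the operations of section 2, and suppose that it is defined for large $t$ and has a finite limit. We claim that the limit lies in $\mathbf E$.

A logarithmic-exponential series is a formal sum of real multiples of monomials. The monomials are exponentials of previously constructed series, starting from the iterated logarithms of $t$. Consider the series whose coefficients all lie in $\mathbf E$, including those inside the monomials at every depth. They form a field.

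Write such a series as $f=f_++c+f_-$, with purely infinite, constant and infinitesimal parts. Then
$$\exp f=\exp(f_+)\,e^c\sum_n f_-^n/n!.$$
A positive $f$ has the form $c\,\mathfrak m(1+\epsilon)$, with a monomial $\mathfrak m$ and an infinitesimal $\epsilon$. Then
$$\log f=\log\mathfrak m+\log c-\sum_{n\ge1}(-\epsilon)^n/n.$$
For bounded $f$, the functions $\sin$, $\cos$ and $\arctan$ are given by their Taylor series at the constant term, whose coefficients lie in $\mathbf E$. For unbounded $f$, we have $\arctan f=\pm\pi/2-\arctan(1/f)$. Square roots reduce to $\exp$ and $\log$.

This field of series is therefore closed under all the operations, and contains the series of $g$. The limit of $g$ is its constant term. The claim follows.

**Step 5.** *We derive a contradiction.*

Suppose that a program as in Theorem 3 exists. By Markov's inequality there is $n$ such that, for every diagonal $A$, it halts within $n$ steps with probability at least $1-\varepsilon/2$. Such a run uses uniform numbers $u\in[0,1]^n$ and follows one of finitely many computation paths. For the input $A(x,t)$, the path and the output are definable in $\mathbf R_{\rm an,exp}$ as functions of $(x,t,u)$.

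Fix $x$ and $\delta>0$. Consider the condition that the program halts within $n$ steps, with output within $\delta$ of $\mathcal M(x)$. For large $t$ it holds with probability at least $\varepsilon/3$. For each $u$ its truth value is eventually constant in $t$. By bounded convergence, it holds for all large $t$ on a set of $u$ of measure at least $\varepsilon/3$.

Now let $\delta\downarrow0$. On a set of $u$ of measure at least $\varepsilon/3$, the path is eventually constant and the output converges to a point of $\mathcal M(x)$. By Fubini's theorem, one fixed $u$ has this property for uncountably many $x$.

Consider the countably many terms whose constants are rational numbers, coordinates of this $u$, or constants of the program. For each $x$, their values form a field $\mathbf E$ as in Step 4. By Steps 1 and 4, for uncountably many $x$ some root of (16) is the value at $x$ of one of these terms. A single term then serves for uncountably many $x$. By analyticity it solves (16) on an interval, which contradicts Step 3. ∎

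## Appendix D

In this appendix we prove Proposition 4.

Let $\theta_j$ be the eigenangles of $e^{-i\pi/N}U$. Then $\langle A,U\rangle=a\sum\cos\theta_j$, and $\sum\theta_j=\pi$ modulo $2\pi$. At a maximum, the argument for (14) shows that the angles have a common sign and that $\sum|\theta_j|=\pi$. Their sines are equal by the Lagrange condition.

For $N\ge3$ this leaves the points $\pm(\pi/N,\dots,\pi/N)$ and the permutations of $(\pi,0,\dots,0)$. The latter are worse, because $N(1-\cos(\pi/N))<2$. So the maxima are $U=I$ and $U=e^{2\pi i/N}I$.

Let $B_1,B_2$ be the operator-norm balls of radius $|1-e^{2\pi i/N}|/3$ around these two points. The symmetry $U\mapsto e^{2\pi i/N}U^*$ preserves $\mu_A$ and exchanges the balls. By (3), the complement of their union has measure at most $e^{-2ca}$ for some $c>0$ and all large $a$.

A matrix in $B_1$ and a matrix in $B_2$ differ by an invertible matrix. A subgroup update changes $U$ by a matrix of rank at most two, so it cannot move from $B_1$ to $B_2$.

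Start from $\mu_A$ conditioned on $B_1$. Every update preserves $\mu_A$, so the distribution is always at most $3\mu_A$. The probability of leaving $B_1$ within $e^{ca}$ updates is therefore at most $3e^{-ca}$. Since $\mu_A(B_1)\le1/2$, the proposition follows. ∎
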